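\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\pow}{\mathcal{P}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Ex}{\mathbb{E}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}

\title{No Finite-Dimensional Local Rule Is Complete for Almost-Sure
Reachability under Countable Nondeterminism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One ordinal-valued function suffices to prove termination of a
nondeterministic system. Two numerical functions suffice to prove almost-sure
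termination of a discrete probabilistic program with bounded nondeterminism.
We show that no finite number of functions suffices once probability is
combined with countable demonic choice. The result concerns \emph{local} proof
rules, which attach data to states and test one transition at a time. We
define the \emph{dimension} of such a test; it is at most $d$ if the test
compares the values of $d$ arbitrary real- or ordinal-valued functions. For
each $k\ge2$ we give an almost-surely terminating program for which dimension
$k$ suffices, while no sound local rule of smaller dimension proves even a
positive lower bound on the termination probability. Hence a single countable
Markov decision process defeats all finite-dimensional local rules. As a
consequence we determine the $\omega$-regular properties whose almost-sure
satisfaction always has a finite-dimensional local certificate: the safety
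properties under countable branching, and the deterministic B\"uchi properties
under finite branching.
\end{abstract}

\section{Introduction}

\subsection{Backgrounds}

\subsubsection{Ranking Functions and Supermartingales}
A termination proof in Floyd's style~\cite{Floyd} assigns a value to each
state and checks that each transition decreases it. With natural numbers as
values, the method is complete for finitely branching systems. If a demon can
choose among infinitely many successors, as in ``$a:=$ any natural number,''
completeness is restored by passing to ordinals~\cite{AP}. One function is
still enough.

For probabilistic systems the decrease is required in
expectation~\cite{CS,FH}. Lexicographic~\cite{ACN} and parametric~\cite{MMKK}
versions of this idea reach beyond finite expected runtime. Majumdar and
Sathiyanarayana~\cite{MS} proved that a supermartingale together with a
variant is complete for almost-sure termination of discrete programs with
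bounded demonic choice. Abate et al.~\cite{AGIR} obtained complete
scalar-valued certificates for all almost-sure $\omega$-regular properties of
countable Markov chains. The first result excludes unbounded choice, and the
second has no nondeterminism. The nonprobabilistic case suggests that a few
ordinal-valued functions should remove these restrictions.

\subsubsection{Ranking Domains}
Urabe, Hara and Hasuo~\cite{UHH} unified ranking functions and their
probabilistic relatives by axiomatizing the domain of values. Their complete
probabilistic instance assigns to each state a whole \emph{distribution} of
step counts (see~\cite{KU} for an $\omega$-regular version). They point out
that such infinite-dimensional values are an obstacle to synthesis, and they
leave stochastic games and nested fixed points for future work.

Their viewpoint makes the size of the value domain a subject in itself, and it
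leads to the question studied here. \emph{When probability and demonic choice
are both present, does any complete method use only finitely many numbers and
ordinals per state?}

\subsection{Contributions}
We answer this question negatively for local methods.

\subsubsection{Local Certificates and Their Dimension}
We identify a certificate with the set of all transitions that would pass its
test, and measure the \emph{dimension} of its deterministic part
(Def.~\ref{def:dim}). A test that is built from $d$ functions of the state, by
order comparisons and polynomial inequalities, has dimension at most $d$
(Lem.~\ref{lem:count}). The functions need not be monotone or computable, the
test may be designed for the program at hand, and its treatment of
probabilistic transitions is unrestricted.

\subsubsection{A Strict Hierarchy}
Our main result is Thm.~\ref{thm:main}. For each $k\ge 2$ there is an
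almost-surely terminating program $M_k$, with countable demonic choice, that
has a certificate of dimension $k$. Every certificate of smaller dimension
also passes Markov chains whose termination probability is arbitrarily close
to $0$. The union of the $M_k$ thus defeats every finite-dimensional local
rule. It does so even if a different certificate is allowed for each bound
$1-\varepsilon$.

The idea is as follows. The program has $k$ decreasing counters, and to
survive the demon must replace all of them infinitely often. In stage $n$ this
takes $k$ lucky coin tosses, which has probability $p_n^k$, and
$\sum_n p_n^k<\infty$. By Ramsey's theorem, a test of dimension less than $k$
fails to notice certain increases of one counter. This saves the demon one
toss, and $\sum_n p_n^{k-1}=\infty$.

\subsubsection{Ranking Domains}
Suppose that a ranking domain is complete for countable Markov decision
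processes, and that its test survives the removal of demonic options. Then it
does not embed in a finite product of linear orders (Cor.~\ref{cor:domain}).
An ordinal version of distribution-valued ranking functions is complete, so in
this setting their infinite dimension is unavoidable.

\subsubsection{Beyond Reachability}
We classify the $\omega$-regular properties whose almost-sure satisfaction
always has a finite-dimensional local certificate (Thm.~\ref{thm:omega}). Under
countable branching they are the safety properties. Under finite, not
necessarily bounded, branching they are the deterministic B\"uchi properties.
In particular, no finite-dimensional local rule extends the completeness
theorem of~\cite{AGIR} to finitely branching decision processes.

The lower bounds concern certificates attached to the states of the given
system. They extend to history variables of finite range, but we claim nothing
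about history variables of unbounded range (Rem.~\ref{rem:history}).

\subsection{Organization of this Paper}
After the preliminaries in \S\ref{sec:prelim}, we introduce local certificates
in \S\ref{sec:cert} and prove the main theorem in \S\ref{sec:main}. Its
consequences are drawn in \S\ref{sec:cons}, and \S\ref{sec:concl} concludes.
Two constructions that follow known patterns are in the appendix.

\section{Preliminaries}\label{sec:prelim}
We write $[k]=\{1,\dots,k\}$. The set of discrete probability distributions on
$X$ is $\dist X$, and $\delta_y$ is the Dirac distribution at $y$. For
$\varphi\in\dist X$ we put $\Ex_\varphi f=\sum_y\varphi(y)f(y)$.

\subsection{Markov Decision Processes}

\begin{definition}[MDP]
A \emph{Markov decision process} is a triple $M=(X,\tau,\iota)$, where $X$ is
a countable set of states, $\iota\in X$ is initial, and
$\tau(x)\subseteq\dist X$ is a nonempty set of \emph{actions} for each $x$.
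It is \emph{countably branching} if each $\tau(x)$ is countable, and
\emph{finitely branching} if each $\tau(x)$ is a finite set of finitely
supported distributions. It is a \emph{probabilistic transition system} (PTS)
if each $\tau(x)$ is a singleton.
\end{definition}

A \emph{scheduler} assigns an action in $\tau(x_n)$ to each history
$x_0\dots x_n$. It induces a probability measure on the runs from $\iota$. It
is \emph{memoryless} if its choice depends only on $x_n$, in which case it
defines a PTS on $X$.

All choices are demonic. Given a Borel \emph{objective} $W\subseteq X^\omega$,
the \emph{value} $\val(M)$ is the infimum, over all schedulers, of the
probability of $W$. Until \S\ref{sec:omega} the objective is to visit a given
set $\Acc\subseteq X$ of \emph{accepting} states.

\subsection{Ranking Domains}
This subsection is used only for \S\ref{sec:domains}. An MDP with accepting
states is a coalgebra $c:X\to FX$ for $F=\pow\dist(-)\times\{0,1\}$, the
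second component indicating acceptance. Define $\sigma:F[0,1]\to[0,1]$ by
\[
\sigma(A,1)=1,\qquad
\sigma(A,0)=\inf_{\varphi\in A}\textstyle\sum_a\varphi(a)\,a .
\]
For an algebra $r:FR\to R$ and $b:X\to R$, let
$\Phi_{c,r}(b)=r\circ Fb\circ c$. For a countably branching MDP, the least
fixed point $\mu\Phi_{c,\sigma}$ takes the value $\val(M)$ at
$\iota$~\cite[Thm.~3.1]{BBKO}.

\begin{definition}[\cite{UHH}]
A \emph{ranking domain} consists of a complete lattice $R$, an algebra
$r:FR\to R$ and a join-preserving map $q:R\to[0,1]$. It is required that
$q\circ r\le\sigma\circ Fq$, and that every $\Phi_{c,r}$ is monotone and has
exactly one fixed point. A \emph{ranking arrow} for $c$ is a map $b:X\to R$
with $b\sqsubseteq\Phi_{c,r}(b)$.
\end{definition}

\begin{theorem}[soundness, \cite{UHH}]\label{thm:uhh}
Every ranking arrow $b$ for $c$ satisfies $q\circ b\le\mu\Phi_{c,\sigma}$.\qed
\end{theorem}

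The domain is \emph{complete} for $c$ if some ranking arrow attains equality.

\subsection{Two Combinatorial Facts}

\begin{theorem}[Ramsey~\cite{Ramsey}]\label{thm:ramsey}
If the $m$-element subsets of an infinite set are colored with finitely many
colors, then there is an infinite subset all of whose $m$-element subsets have
the same color.\qed
\end{theorem}

\begin{theorem}[{see \cite[Thm.~6.2.1]{Mat}}]\label{thm:signs}
For fixed $e$ and $D$, any $m$ real polynomials of degree at most $D$ in $e$
variables realize $O(m^e)$ sign vectors in $\{-,0,+\}^m$.\qed
\end{theorem}

\section{Local Certificates}\label{sec:cert}

\subsection{Certificates as Sets of Transitions}
Fix a candidate ranking supermartingale $b$. Its test,
$\Ex_\varphi b+\varepsilon\le b(x)$ for $x\notin\Acc$, makes sense for every
$\varphi\in\dist X$, whether or not $\varphi$ is an action of the system. The
soundness proof uses nothing about the actions except that they pass the test.
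We take this as a definition.

\begin{definition}[local certificate]
A \emph{local certificate} for $M=(X,\tau,\iota)$ is a map $\Gamma$ with
$\tau(x)\subseteq\Gamma(x)\subseteq\dist X$ for all $x$. Its \emph{value} is
the value of the MDP $(X,\Gamma,\iota)$. Its \emph{step relation} is
\[
x\to_\Gamma y\quad\Longleftrightarrow\quad\delta_y\in\Gamma(x).
\]
\end{definition}

\begin{definition}[local rule]
A \emph{local rule} specifies a set of \emph{witnesses} for each state space
with an initial state and an objective. A witness $w$ determines a claimed
bound $\lambda_w\in[0,1]$ and sets $\Gamma_w(x)\subseteq\dist X$. It
\emph{applies} to $M$ if $\Gamma_w$ is a local certificate for $M$. The rule
is \emph{sound on PTSs} if $\val(M)\ge\lambda_w$ whenever $w$ applies to a
PTS $M$.
\end{definition}

Premises that do not mention transitions are part of the choice of witnesses,
and are unrestricted. Examples are ``the range of $b$ is well-founded'' and
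``$U$ is bounded on each sublevel set of $V$.''

\subsection{Dimension}
We count how many independent coordinates a step relation can compare with
thresholds.

\begin{definition}[dimension]\label{def:dim}
A \emph{$k$-grid of side $N$} in a binary relation $\to$ consists of elements
$x_u$ for $u\in[N]^k$, and $y_{j,m}$ for $j\in[k]$ and $m\in[N]$, such that
\[
x_u\to y_{j,m}\quad\Longleftrightarrow\quad m\le u_j .
\]
The \emph{dimension} of $\to$ is the supremum of those $k$ for which it has
$k$-grids of every side. The dimension of $\Gamma$ is that of $\to_\Gamma$. A
local rule is \emph{finite-dimensional} if each $\Gamma_w$ has finite
dimension; no common bound is required.
\end{definition}

Restricting a relation, or pulling it back along maps in its two arguments,
does not increase its dimension.

\begin{lemma}\label{lem:count}
Let $f_1,\dots,f_d$ be arbitrary maps from $X$ to linear orders, of which
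$f_1,\dots,f_e$ are real-valued. Suppose that $x\to y$ is defined by a finite
Boolean combination of conditions of the following forms:
\begin{enumerate}
\item an arbitrary predicate of $x$ alone, or of $y$ alone;
\item $f_i(x)\le g(y)$ or $f_i(x)<g(y)$, for an arbitrary map $g$;
\item $P_y(f_1(x),\dots,f_e(x))\ge0$, for an arbitrary family $(P_y)_y$ of
real polynomials of bounded degree.
\end{enumerate}
Then $\to$ has dimension at most $d$.
\end{lemma}

\begin{proof}
Fix $k$ and take a $k$-grid of side $N$. Classify the states $x$ by the set of
those $y_{j,m}$ for which $x\to y_{j,m}$. The $x_u$ lie in $N^k$ different
classes.

On the other hand, there are at most $kN$ elements $y_{j,m}$. The predicates
of $x$ have $O(1)$ joint outcomes. For each $i>e$, the comparisons of $f_i(x)$
with $O(N)$ thresholds have $O(N)$ joint outcomes. The remaining conditions
are signs of $O(N)$ polynomials in $f_1(x),\dots,f_e(x)$, and have $O(N^e)$
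joint outcomes by Thm.~\ref{thm:signs}. So there are $O(N^d)$ classes. If $N$
can be arbitrarily large, then $k\le d$.
\end{proof}

\begin{example}\label{ex:rules}
Accepting states and supporting invariants contribute only conditions of the
first form. Apart from these, the familiar step relations are as follows.
\begin{itemize}
\item Ordinal ranking functions give $b(y)<b(x)$. Additive ranking
supermartingales give $b(y)+\varepsilon\le b(x)$, and the $\gamma$-scaled ones
of~\cite{UHH} give $b(x)\le\gamma b(y)$. The dimension is at most $1$.
\item The rule of~\cite{MMKK} gives $V(y)\le V(x)-\theta(V(x))$, where
$\theta$ is a positive function chosen by the user. The dimension is at most
$1$ for every $\theta$.
\item The complete rule of~\cite{MS} gives $V(y)\le V(x)$ and $U(y)<U(x)$.
The dimension is at most $2$.
\item Lexicographic ranking supermartingales~\cite{ACN} with $d$ components
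have dimension at most $d$.
\end{itemize}
\end{example}

\begin{remark}
A $k$-grid of side $2$ shatters $\{y_{1,2},\dots,y_{k,2}\}$. So the dimension
is at most the Vapnik--Chervonenkis dimension of the family of sets
$\{y\mid x\to y\}$. In particular it is finite for every test
$\psi(b(x),b(y))$, where $b:X\to\mathbb{R}^d$ is arbitrary and $\psi$ is a
first-order formula over the real exponential field~\cite{Las,Wil}. Our grids
are a finitary form of Shelah's IRD-patterns in model theory; see~\cite{GH}.
\end{remark}

\begin{remark}[related work]
The view of a certificate as a system with additional transitions is borrowed
from the theory of universal graphs~\cite{Ohl}. There, the size of antichains
in an ordered universal graph measures the memory needed by
strategies~\cite{CO}. Kiefer et al.~\cite{KMST} proved that the maximizer in
an infinitely branching stochastic reachability game may need infinite memory.
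These results suggested where to look. They do not give our lower bound: the
product order on $\mathbb{R}^2$ already has infinite antichains, and our
certificates need not respect any order.

Termination under countable choice is $\Pi^1_1$-hard, which rules out
arithmetical certificates~\cite{AP}. That obstacle is present without
probability, and ordinals overcome it. They do not overcome ours.
\end{remark}

\section{The Dimension Hierarchy}\label{sec:main}

\subsection{The Programs $M_k$}
Fix $k\ge2$. For $n\in\N$, let $p_n$ be the largest power of $1/2$ that is at
most $(n+2)^{-1/(k-1)}$. All that we use is
\begin{equation}\label{eq:p}
0<p_n<1,\qquad \sum_n p_n^{k}<\infty,\qquad \sum_n p_n^{k-1}=\infty .
\end{equation}

\begin{definition}[$M_k$ and $M_\infty$]
The states of $M_k$ are $\iota$ and the pairs $(n,t)$ of a \emph{stage}
$n\in\N$ and a tuple of \emph{counters} $t\in\N^k$. From $\iota$ the demon
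moves to any $(0,t)$. A state $(n,t)$ is accepting if $\min t=0$; its only
action is then a self-loop. At every other $(n,t)$ the demon chooses one of
the following.
\begin{itemize}
\item A \emph{tick}: move to any $(n,s)$ with $s_i<t_i$ for all $i\in[k]$.
\item A \emph{flip} with any $a\in\N$: move to
\[
\begin{array}{ll}
(n,(t_2,\dots,t_k,a)) & \text{with prob.\ } p_n,\\
(n+1,(t_1-1,\dots,t_1-1)) & \text{otherwise.}
\end{array}
\]
We call the first outcome a \emph{shift} and the second a \emph{copy}.
\end{itemize}
The MDP $M_\infty$ is the disjoint union of all $M_k$, $k\ge2$, with their
initial states identified.
\end{definition}

These MDPs are countably branching. When a stage is entered with all counters
equal, we call their common value its \emph{entry value}.

\begin{theorem}[main theorem]\label{thm:main}
Let $k\ge2$.
\begin{enumerate}
\item $\val(M_k)=1$, and $M_k$ has a local certificate of dimension $k$ and
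value $1$.
\item Every local certificate $\Gamma$ for $M_k$ of dimension less than $k$
has value $0$. Indeed, for each $\varepsilon>0$ there is a PTS on the same
states, with all its actions in $\Gamma$ and self-loops at accepting states,
that reaches $\Acc$ with probability at most $\varepsilon$.
\item $\val(M_\infty)=1$, and the conclusion of 2) holds for every local
certificate for $M_\infty$ of finite dimension.
\end{enumerate}
\end{theorem}

A witness that applies to $M_\infty$ also applies to these PTSs. Hence:

\begin{corollary}[incompleteness]
If a finite-dimensional local rule is sound on PTSs, then each of its
witnesses that applies to $M_\infty$ claims the bound $0$.\qed
\end{corollary}

\subsection{Almost-Sure Termination}

\begin{lemma}\label{lem:ast}
Under every scheduler for $M_k$, almost surely only finitely many flips occur.
Consequently $\val(M_k)=1$.
\end{lemma}

\begin{proof}
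Let $Z_n$ be the number of shifts in stage $n$. Whatever the history, a flip
in this stage is a shift with probability $p_n$ and otherwise ends the stage.
So $\Pr(Z_n\ge i)\le p_n^i$. By~\eqref{eq:p} and the Borel--Cantelli lemma,
almost surely every $Z_n$ is finite and $Z_n<k$ for all large $n$.

Suppose that such a run has infinitely many flips. Then it enters every stage.
Let $e_n$ be the entry value of stage $n\ge1$. After $i<k$ shifts and any
number of ticks in that stage, the first $k-i$ counters are at most $e_n$.
Therefore $Z_n<k$ implies $e_{n+1}<e_n$. This cannot hold for all large $n$.

Finally, a run with finitely many flips reaches $\Acc$, because ticks alone
cannot continue forever.
\end{proof}

\subsection{An Increase That Passes the Test}
Let $Y_k=\N\times(\N\setminus\{0\})^k$ be the set of non-accepting states other
than $\iota$. Up to and including Prop.~\ref{prop:escape}, we fix a relation
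$\to$ on $Y_k$ such that
\begin{equation}\label{eq:asm}
\begin{array}{l}
\to\text{ has dimension less than $k$, and}\\
\to\text{ contains all ticks between states of $Y_k$.}
\end{array}
\end{equation}
We give the demon the additional power to move along $\to$.

For a set $S=\{l_1<h_1<l_2<h_2<\dots<l_k<h_k\}$ of positive integers and
$j\in[k]$, put
\begin{align*}
t^{S,j}&=(h_1,\dots,h_{j-1},\,l_j,\,h_{j+1},\dots,h_k),\\
s^{S,j}&=(l_1,\dots,l_{j-1},\,h_j,\,l_{j+1},\dots,l_k).
\end{align*}
Passing from $t^{S,j}$ to $s^{S,j}$ increases counter $j$ and decreases all the
others.

\begin{lemma}\label{lem:blind}
For every $n$ there are $j\in[k]$ and an infinite set $H$ of positive integers
such that
\[
(n,t^{S,j})\to(n,s^{S,j})
\]
for all $2k$-element sets $S\subseteq H$.
\end{lemma}

\begin{proof}
Color each $S$ by the set of those $j$ for which the displayed relation holds.
By Thm.~\ref{thm:ramsey} there is an infinite $H$ on which the color is a
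constant $J\subseteq[k]$. We must show $J\neq\emptyset$.

Suppose that $J=\emptyset$, and let $N$ be arbitrary. For each $i\in[k]$ choose
\[
\alpha_{i,1}<\beta_{i,1}<\alpha_{i,2}<\beta_{i,2}<\dots<\alpha_{i,N}<\beta_{i,N}
\]
in $H$, so that all numbers chosen for $i$ are below those chosen for $i+1$.
Let $x_u=(n,(\beta_{1,u_1},\dots,\beta_{k,u_k}))$. Let $y_{j,m}$ be the state
of stage $n$ whose counter $j$ is $\alpha_{j,m}$ and whose counter $i$ is
$\alpha_{i,1}$ for each $i\neq j$.

If $m\le u_j$, the move from $x_u$ to $y_{j,m}$ is a tick, so
$x_u\to y_{j,m}$. If $m>u_j$, let $S$ consist of the pairs
$\alpha_{i,1}<\beta_{i,u_i}$ for $i\ne j$ and the pair
$\beta_{j,u_j}<\alpha_{j,m}$. Then $x_u=(n,t^{S,j})$ and
$y_{j,m}=(n,s^{S,j})$. As $j\notin J$, we have $x_u\not\to y_{j,m}$.

So $\to$ has $k$-grids of every side, contrary to~\eqref{eq:asm}.
\end{proof}

\subsection{Escaping Termination}
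The demon can now replace all $k$ counters using only $k-1$ shifts. The order
of the quantifiers below is essential: the counter value $c'$ needed for an
attempt does not depend on the size $L$ of the reward.

\begin{lemma}\label{lem:stage}
For all $n\in\N$ and $c\ge1$ there is $c'>c$ with the following property. For
every $L\ge c'$ there is a memoryless choice of ticks, flips and $\to$-moves in
stage $n$ such that, from any $(n,t)$ with $\min t\ge c'$, the run almost
surely enters stage $n+1$ without visiting $\Acc$, and the entry value $e$
satisfies:
\begin{enumerate}
\item[(a)] $e\ge c$;
\item[(b)] $e\ge L$ with probability at least $p_n^{k-1}$;
\item[(c)] $e\ge L$ if $\min t>L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $j$ and $H$ from Lem.~\ref{lem:blind}. Choose elements
\[
l_1<h_1<\dots<l_{j-1}<h_{j-1}<l_j
\]
of $H$ above $c$, and put $c'=l_j+1$. Given $L\ge c'$, choose further elements
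\[
h_j<l_{j+1}<h_{j+1}<\dots<l_k<h_k
\]
of $H$ above $L$. Together these form a $2k$-element set $S\subseteq H$.

We define tuples $w_0,\dots,w_k$. The first is
\[
w_0=(\underbrace{c+1,\dots,c+1}_{k-j},\,h_1,\dots,h_{j-1},\,l_j).
\]
Shifting in $h_{j+1},\dots,h_k$, one at a time, leads to $w_{k-j}=t^{S,j}$. A
$\to$-move then leads to $w_{k-j+1}=s^{S,j}$. Shifting in the number $L+1$ a
total of $j-1$ times leads to $w_k$. This route consists of $k-1$ shifts and
one $\to$-move.

Every entry of every $w_i$ exceeds $c$. Exactly $i$ entries of $w_i$ exceed
$L$, and its other entries are less than $c'$. In particular the $w_i$ are
distinct, and the following three cases for a state $(n,t)$ are disjoint.
\begin{itemize}
\item If $c'\le\min t\le L$, tick to $w_0$.
\item If $t=w_i$ with $i<k$, take the flip or the $\to$-move that the route
prescribes.
\item If $\min t>L$, flip with $a=L+1$.
\end{itemize}
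At all other states choose any action of $M_k$.

Starting with $\min t\ge c'$, the run stays within these three cases until a
copy occurs. A copy occurs almost surely, since $p_n<1$. Until then all
counters exceed $c$, so $\Acc$ is avoided and (a) holds. Once all counters
exceed $L$, they do so until the copy, which gives (c). In the remaining case
the run ticks to $w_0$, and with probability $p_n^{k-1}$ it completes the route
to $w_k$. Since $\min w_k>L$, this gives (b).
\end{proof}

\begin{proposition}\label{prop:escape}
Assume~\eqref{eq:asm} and let $0<\varepsilon<1$. There is a memoryless
scheduler, using actions of $M_k$ and $\to$-moves, under which with
probability at least $1-\varepsilon$ the run enters every stage and never
visits $\Acc$.
\end{proposition}

\begin{proof}
Since $\sum_n p_n^{k-1}=\infty$, we can split $\N$ into consecutive nonempty
finite intervals $B_0,B_1,\dots$, called blocks, with
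\begin{equation}\label{eq:block}
\prod_{n\in B_i}(1-p_n^{k-1})\le\varepsilon\,2^{-i-1}.
\end{equation}

We first define numbers $c_n$ and $c_n'$, going backwards through each block.
Put $c_n=1$ if $n$ is the last stage of its block, and $c_n=c'_{n+1}$
otherwise. Let $c'_n$ be the number that Lem.~\ref{lem:stage} gives for $n$ and
$c_n$. Within a block, $c'_n$ decreases with $n$. Let $C_i$ be its value at the
first stage of $B_i$.

All the $C_i$ are now fixed. For $n\in B_i$ put
\[
L_n=\max(C_i,C_{i+1})+(\max B_i-n).
\]
Then $L_n\ge c_n'$. In stage $n$ the scheduler uses the choices that
Lem.~\ref{lem:stage} gives for $n$, $c_n$ and $L_n$. From $\iota$ it moves to
$(0,(C_0,\dots,C_0))$. It is memoryless because the stage is part of the state.

Suppose that the run enters block $B_i$ with entry value at least $C_i$. By
(a), almost surely it enters each stage $n\in B_i$ with entry value at least
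$c_n'$, and leaves the block without visiting $\Acc$. Call stage $n$
\emph{successful} if stage $n+1$ has entry value at least $L_n$. By (b), each
stage $n\in B_i$ is successful with probability at least $p_n^{k-1}$,
conditionally on the history before it. So by~\eqref{eq:block} the probability
that no stage in $B_i$ is successful is at most $\varepsilon2^{-i-1}$.

If $n$ is successful and $n+1\in B_i$, then $n+1$ is successful by (c), because
$L_n>L_{n+1}$. One success thus persists to the end of the block, and then
$B_{i+1}$ is entered with entry value at least $C_{i+1}$. Summing over $i$, the
probability that this ever fails is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof (Thm.~\ref{thm:main})]
For 2), the restriction of $\to_\Gamma$ to $Y_k$ satisfies~\eqref{eq:asm},
because $\Gamma$ contains the actions of $M_k$. Every move used by the
scheduler in Prop.~\ref{prop:escape} belongs to $\Gamma$. That scheduler
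defines the required PTS.

For 1), let $\Gamma(x)$ be $\dist X$ at accepting states and $\tau(x)$
elsewhere. It has value $1$ by Lem.~\ref{lem:ast}. Consider the $k$
ordinal-valued functions $f_i(n,t)=\omega n+t_i$, extended arbitrarily to
$\iota$. For $x\in Y_k$ we have $x\to_\Gamma(n',s)$ if and only if
\[
\omega n'+s_i<f_i(x)<\omega(n'+1)\quad\text{for all }i\in[k].
\]
The other cases of $\to_\Gamma$ are described by predicates of a single state.
So the dimension is at most $k$ by Lem.~\ref{lem:count}, and at least $k$
by~2).

For 3), $\val(M_\infty)=1$ by Lem.~\ref{lem:ast}. Given $\Gamma$ of finite
dimension, choose $k\ge2$ above that dimension, and apply
Prop.~\ref{prop:escape} to the restriction of $\to_\Gamma$ to $Y_k$. Outside
$M_k$ use any actions of $M_\infty$.
\end{proof}

\begin{remark}[unit decrements]
Replace the ticks of $M_k$ by moves that decrease a single counter by one.
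Lem.~\ref{lem:ast} holds with the same proof. Every tick within $Y_k$ is a
composite of such moves. So the lower bound persists for all certificates
whose step relation is transitive on $Y_k$, which includes all those in
Example~\ref{ex:rules}.
\end{remark}

\begin{remark}[history variables]\label{rem:history}
Suppose that a proof maintains a history variable with finite range $G$ and an
invariant $I\subseteq X\times G$, and that its test is built from $d$ functions
on $X\times G$ as in Lem.~\ref{lem:count}. Let $\varphi\in\Gamma(x)$ if, for
every $g$ with $(x,g)\in I$, some update of the variable makes $\varphi$ pass
the test at $(x,g)$ and stay in $I$. Every scheduler for $\Gamma$ lifts to
$X\times G$, so the value of $\Gamma$ is at least that of the extended
certificate. The step relation of $\Gamma$ is built from $d|G|$ functions on
$X$. A positive bound for $M_k$ therefore requires $d|G|\ge k$, and no finite
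$G$ helps for $M_\infty$. The argument does not apply when $G$ is infinite.
\end{remark}

\section{Consequences}\label{sec:cons}

\subsection{Complete Ranking Domains}\label{sec:domains}
Call a ranking domain \emph{hereditary} if
$r(A,0)\sqsubseteq r(\{\varphi\},0)$ whenever $\varphi\in A$. Thus a ranking
arrow remains one when the demon is restricted to one of its options. This
holds whenever demonic choice is interpreted by meets, as it is for two-player
games in~\cite{UHH}.

\begin{corollary}\label{cor:domain}
Let a hereditary ranking domain have a lattice $R$ that order-embeds in a
product of $d$ linear orders. If $k\ge2$ and $k>d$, then every ranking arrow
$b$ for $M_k$ satisfies $q(b(\iota))=0$.
\end{corollary}

\begin{proof}
Let $\Gamma(x)=\dist X$ for accepting $x$, and otherwise let
\[
\Gamma(x)=\{\varphi\mid b(x)\sqsubseteq r(\{\dist b(\varphi)\},0)\}.
\]
By heredity, $\Gamma$ is a local certificate for $M_k$. At non-accepting states
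its step relation is a conjunction of $d$ comparisons, so its dimension is at
most $d$ by Lem.~\ref{lem:count}. The map $b$ is a ranking arrow for each PTS
given by Thm.~\ref{thm:main}.2. By Thm.~\ref{thm:uhh},
$q(b(\iota))\le\varepsilon$ for every $\varepsilon>0$.
\end{proof}

Without the bound on dimension there is no obstacle. It suffices to index the
cumulative distribution functions of~\cite{UHH} by countable ordinals. This is
a repackaging of transfinite iteration~\cite{CC}, included only for contrast.

\begin{proposition}\label{prop:complete}
The nondecreasing maps $\omega_1\to[0,1]$ carry a hereditary ranking domain
that is complete for every $F$-coalgebra with countably many states.
\end{proposition}

The proof is in Appendix~\ref{app:complete}.

\subsection{$\omega$-Regular Properties}\label{sec:omega}
Let the states carry labels $\ell:X\to\Sigma$ from a finite alphabet. A
language $\mathcal L\subseteq\Sigma^\omega$ gives the objective that the label
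sequence of the run lies in $\mathcal L$. It is a \emph{safety} property if it
contains every word all of whose prefixes extend to words in $\mathcal L$.

We say that $\mathcal L$ is \emph{finitely certifiable} on a class of labeled
MDPs if each member of value $1$ has a local certificate of finite dimension
and value $1$.

\begin{theorem}\label{thm:omega}
Let $\mathcal L$ be $\omega$-regular.
\begin{enumerate}
\item $\mathcal L$ is finitely certifiable on countably branching MDPs if and
only if it is a safety property.
\item $\mathcal L$ is finitely certifiable on finitely branching MDPs if and
only if a deterministic B\"uchi automaton recognizes it.
\end{enumerate}
In each negative case, the class contains an MDP of value $1$ all of whose
finite-dimensional local certificates have value $0$.
\end{theorem}

\begin{proof}
The ``if'' parts use known constructions and are proved in
Appendix~\ref{app:omega}. For the rest, fix a complete deterministic Muller
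automaton for $\mathcal L$.

To let a state $x$ \emph{spell} a nonempty finite word means to replace it by a
deterministic path with these labels, from $x^{\mathrm{in}}$ to
$x^{\mathrm{out}}$. The actions of $x$ then start at $x^{\mathrm{out}}$ and
lead to states $y^{\mathrm{in}}$. Both MDPs below retain the ticks of
$M_\infty$ in this way. So if $\Gamma$ is a certificate of finite dimension for
either of them, the relation $x^{\mathrm{out}}\to_\Gamma y^{\mathrm{in}}$ on
$Y_k$ satisfies~\eqref{eq:asm} for large $k$, and Prop.~\ref{prop:escape}
applies to it.

1) Suppose that $\mathcal L$ is not a safety property. Take a word outside
$\mathcal L$ all of whose prefixes extend to words in $\mathcal L$, and a state
that its run visits infinitely often. Let $u$ be a nonempty prefix leading to
that state. Let $v$ be a nonempty cycle at that state through exactly the
states visited infinitely often, and let $z$ be an infinite word accepted from
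it. Then $uv^\omega\notin\mathcal L$, while $uv^iz\in\mathcal L$ for all $i$.

In $M_\infty$, let $\iota$ spell $u$ and every other non-accepting state spell
$v$. Replace each accepting state by an infinite path labeled $z$. The label
sequence of a run is in $\mathcal L$ exactly when the underlying run of
$M_\infty$ reaches $\Acc$. So the value is $1$ by Lem.~\ref{lem:ast}, and each
finite-dimensional certificate has value $0$ by Prop.~\ref{prop:escape}.

2) Suppose that no deterministic B\"uchi automaton recognizes $\mathcal L$. By
Landweber's theorem~\cite{Lan}, the Muller automaton has a reachable accepting
loop that is contained in a rejecting loop. Here a loop is the set of states of
a closed walk. Let $u$ lead to a state of the smaller loop. Let $v$ and $w$ be
nonempty cycles at that state through exactly the smaller and the larger loop,
respectively. A word $uz_1z_2\dots$ with $z_i\in\{v,w\}$ is then in
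$\mathcal L$ if and only if $w$ is used finitely often.

We make $M_\infty$ finitely branching. Each state has only finitely many ticks,
and we keep them. Replace the flips at $x$ by a single move to a new state
$\langle x,0\rangle$. From $\langle x,a\rangle$ the demon moves either to
$\langle x,a+1\rangle$, or to a new \emph{marked} state whose only action is
the flip of $x$ with $a$. Likewise replace $\iota$ by an infinite path whose
$m$-th state has an exit to the $m$-th successor of $\iota$, in some
enumeration. Let marked states spell $w$, let all other states spell $v$, and
prepend a path labeled $u$.

The objective now says that finitely many flips occur. The proof of
Lem.~\ref{lem:ast} shows that this holds almost surely under every scheduler,
so the value is $1$. The scheduler in Prop.~\ref{prop:escape} can be followed
in the new MDP by leaving each new path at the appropriate exit. With
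probability at least $1-\varepsilon$ it enters every stage, and hence makes
infinitely many flips. So each finite-dimensional certificate has value $0$.
\end{proof}

\begin{example}
Recurrence, ``infinitely often $a$,'' is a deterministic B\"uchi property.
Persistence, ``eventually always $a$,'' is not, if $|\Sigma|\ge2$. So on
finitely branching MDPs the former is finitely certifiable and the latter is
not.
\end{example}

\section{Conclusions and Future Work}\label{sec:concl}
Without probability, countable nondeterminism is handled by lengthening the
order in which a ranking function takes its values. With probability, a local
proof also needs more coordinates: exactly $k$ for $M_k$, and infinitely many
for $M_\infty$. Since MDPs are stochastic games in which the angelic player has
no choices, the same lower bound holds for such games. A complete local method
for them must use infinite-dimensional values, such as distributions, or
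enlarge the state space by history variables of unbounded range.

Two questions remain open. One is to identify natural classes of programs with
countable choice on which a bounded dimension suffices. The other concerns
bounded branching: our example for persistence has unbounded degree, and we do
not know whether one fixed rule over finitely many reals and ordinals can be
complete when the degree is bounded.

\appendix

\subsection{Proof of Prop.~\ref{prop:complete}}\label{app:complete}
Let $R$ be the set of nondecreasing maps $\rho:\omega_1\to[0,1]$. It is a
complete lattice with pointwise joins. For $\alpha\le\omega_1$ put
$q_\alpha(\rho)=\sup_{\beta<\alpha}\rho(\beta)$, and define
\[
q=q_{\omega_1},\qquad r(\xi)(\alpha)=\sigma(Fq_\alpha(\xi)).
\]
The map $f\mapsto\sigma\circ Ff$ is monotone. Hence $r(\xi)\in R$ and
$q\circ r\le\sigma\circ Fq$. The map $q$ preserves joins, and $r$ is hereditary
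because $\sigma$ takes an infimum over actions. Moreover
\[
\Phi_{c,r}(b)(x)(\alpha)=\Phi_{c,\sigma}(q_\alpha\circ b)(x),
\]
so $\Phi_{c,r}$ is monotone.

Writing $b_\alpha(x)=b(x)(\alpha)$, the fixed-point equation reads
$b_\alpha=\Phi_{c,\sigma}(\sup_{\beta<\alpha}b_\beta)$. By transfinite
recursion it has exactly one solution, and that solution is nondecreasing in
$\alpha$. So we have a ranking domain.

Each element of $R$ is eventually constant. If $X$ is countable, the sequence
$(b_\alpha)$ is therefore constant from some countable ordinal on. Its final
value $q\circ b$ is a fixed point of $\Phi_{c,\sigma}$. By Thm.~\ref{thm:uhh}
it is the least one.\qed

\subsection{The ``If'' Parts of Thm.~\ref{thm:omega}}\label{app:omega}
Let $M$ have value $1$, and take a complete deterministic automaton for
$\mathcal L$ with finite state set $Q$. Let $I\subseteq X\times Q$ be the set
of reachable states of the product of $M$ with this automaton. For $s\in Q$,
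let $\varphi^s$ be the image of $\varphi\in\dist X$ under
$y\mapsto(y,s\cdot\ell(y))$. Let $\Gamma_0(x)$ consist of those $\varphi$ for
which $\varphi^s$ is supported in $I$ whenever $(x,s)\in I$. This is a local
certificate, and its dimension is $0$ by Lem.~\ref{lem:count}.

\emph{Safety.} Each $(x,s)\in I$ is reached with positive probability under
some scheduler, so some word is accepted from $s$. Hence every prefix of the
label sequence of a run of $\Gamma_0$ extends to a word in $\mathcal L$. If
$\mathcal L$ is a safety property, $\Gamma_0$ thus has value $1$.

\emph{B\"uchi properties.} Now let the automaton be a B\"uchi automaton and let
$M$ be finitely branching. We follow the construction of~\cite{MSZ}, in the
form used for demonic choice in~\cite{MS}. Let $B\subseteq I$ be the set of
pairs with an accepting automaton state, and let $T$ be the first time in $B$.

From each $z\in I$, $T$ is almost surely finite under every scheduler, since
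$M$ has value $1$. The schedulers form a compact space, a product of finite
sets, on which $\Pr_z(T>N)$ is continuous. By Dini's theorem,
\begin{equation}\label{eq:dini}
\textstyle\sup\Pr_z(T>N)\longrightarrow0\qquad(N\to\infty),
\end{equation}
where the supremum is over schedulers.

Write $I$ as an increasing union of finite sets $I_m$. Let $u_m(z)$ be the
supremum of the probability of being outside $I_m$ at some time at most $T$.
Then $u_m=1$ outside $I_m$, and $\Ex_\psi u_m\le u_m(z)$ for each $z\notin B$
and each action $\psi$ of the product at $z$. Only finitely many states are
reachable from $z$ in $N$ steps, so~\eqref{eq:dini} gives $u_m(z)\to0$.

Choose $m_i$ with $u_{m_i}\le2^{-i}$ on $I_i$, and put
$V_0=\sum_{i\ge1}u_{m_i}$. This function is finite everywhere. Its sublevel
sets are finite, because $V_0\ge i$ outside $I_{m_1}\cup\dots\cup I_{m_i}$.

Let $\eta(z)$ be the infimum over schedulers of the expectation of $2^{-T}$.
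By~\eqref{eq:dini} we have $0<\eta\le1$. Also $\Ex_\psi\eta\ge2\eta(z)$ for
each action $\psi$ at $z\notin B$. So $V=V_0+1-\eta$ is nonnegative, has finite
sublevel sets, and satisfies
\begin{equation}\label{eq:drift}
\Ex_\psi V\le V(z)-\eta(z)
\end{equation}
for all such $z$ and $\psi$.

Let $\Gamma(x)$ consist of those $\varphi\in\Gamma_0(x)$ for which
$\psi=\varphi^s$ satisfies~\eqref{eq:drift} at every
$z=(x,s)\in I\setminus B$. This is a local certificate. Its dimension is at
most $|Q|$, by Lem.~\ref{lem:count} applied to the functions
$x\mapsto(V-\eta)(x,s)$, extended arbitrarily outside $I$.

Finally, take any scheduler for $\Gamma$ and any $K>0$. Start the product at
$z\in I$, and stop it on reaching $B$ or a state with $V>K$. On the finite set
$\{V\le K\}$ the function $\eta$ has a positive minimum, so
by~\eqref{eq:drift} the run stops almost surely. As the stopped process $V$ is
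a nonnegative supermartingale, it stops with $V>K$ with probability at most
$V(z)/K$. Letting $K\to\infty$, we see that $B$ is reached almost surely from
every state of $I$. Runs of $\Gamma$ stay in $I$, so $B$ is almost surely
visited infinitely often. Thus $\Gamma$ has value $1$.\qed

\end{document}
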